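# Scheduling unrelated machines of treewidth $w$: under ETH the right exponent is $w\log\log w$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study makespan minimization on unrelated machines in terms of the treewidth $w$ of the graph that joins two machines when some job can run on both. Our main result is that, under the Exponential Time Hypothesis (ETH), no algorithm with ratio below $3/2$ runs in time $2^{o(w\log\log w)}|I|^{O(1)}$, where $|I|$ is the input size. The weaker assumption $FPT\neq W[1]$ already excludes time $2^{O(w)}|I|^{O(1)}$. The bound is tight: given a tree decomposition of width $w$, a $(1+\epsilon)$-approximate schedule can be found in time $(\log w/\epsilon)^{O(w)}|I|^{O(1)}$. Given a path decomposition of width $w$, time $(1/\epsilon)^{O(w)}|I|^{O(1)}$ is enough. Under ETH, every fixed ratio strictly between $1$ and $3/2$ therefore has optimal exponent $\Theta(w\log\log w)$ for treewidth, and is strictly easier for pathwidth.

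## 1 Introduction

An instance $I$ consists of $n$ jobs, $m$ machines and processing times $p_{ij}\in\mathbb{Q}_{\ge0}\cup\{\infty\}$. Machine $i$ is *eligible* for job $j$ if $p_{ij}<\infty$. A schedule $\sigma$ assigns each job to an eligible machine. The load $\ell_i(\sigma)$ is the total processing time on machine $i$, and we minimize the largest load, called the makespan.

Lenstra, Shmoys and Tardos [14] showed that ratio $2$ is attainable in polynomial time and that any ratio below $3/2$ is NP-hard. A recent preprint [16] gives conditional hardness for all constant ratios below $2$. With few machines one can do much better. The approximation scheme of Horowitz and Sahni [9] was accelerated several times, and Jansen and Mastrolilli [12] reached time $O(n)+(m/\epsilon)^{O(m)}$. This is $O(n)+(1/\epsilon)^{O(m)}$ for $\epsilon\le 1/m$, and they singled out the range $\epsilon\in[1/m,1]$ for further study. Behind this lies a basic question: at constant accuracy, does a dynamic program need more than a constant number of bits for each machine that it keeps track of?

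The general setting for this question is the *machine graph*, in which two machines are adjacent if they are eligible for a common job. A dynamic program on a tree decomposition of width $w$ keeps track of at most $w+1$ machines at a time, however large $m$ is. Jansen, Maack and Solis-Oba [11] obtained an FPTAS for constant $w$. Lampis [13] gave a general rounding method with running time $(\log n/\epsilon)^{O(w)}|I|^{O(1)}$ and applied it to graph balancing, capacitated vertex cover and other problems. His bound implies $(w/\epsilon)^{O(w)}|I|^{O(1)}$, which has the same form as that of [12]. The dependence $(1/\epsilon)^{O(w)}$ is unavoidable under ETH, by a result of Bringmann, Dürr and Węgrzycki [5] for bin packing. For constant $\epsilon$, however, these results leave the exponent between $w$ and $w\log w$.

We prove that neither end of this range is the answer. Under ETH, no ratio below $3/2$ can be achieved in time $2^{o(w\log\log w)}|I|^{O(1)}$. Unless $FPT=W[1]$, none can be achieved in time $2^{O(w)}|I|^{O(1)}$ (Theorem 2.1). This holds even if each job has size $1$ or $2$ and at most two eligible machines, and the machines otherwise differ only in speed. The same bounds hold for finding a capacitated vertex cover of at most optimal size when the capacities may be exceeded by any fixed factor (Corollary 2.1).

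Two algorithms show how far the lower bound reaches. On a tree decomposition, time $(\log w/\epsilon)^{O(w)}|I|^{O(1)}$ suffices (Theorem 3.1), so the lower bound is tight. On a path decomposition, time $(1/\epsilon)^{O(w)}|I|^{O(1)}$ suffices (Theorem 3.2), so the hardness comes from branching. For comparison, the $2^{\Omega(w\log w)}$ lower bound for disjoint paths [15] concerns exact solutions and holds already for pathwidth. Belmonte et al. [1] separated treewidth from pathwidth for exact Grundy coloring, which is not fixed-parameter tractable in treewidth unless $FPT=W[1]$. In our separation the problem is fixed-parameter tractable for both widths.

The starting point of the reduction is the *profile* of a job in [7, 12], which records the order of magnitude of its time on each machine. Orders of magnitude survive constant-factor errors. If $\Lambda^e$ identical subproblems share a machine, then each can use a $\Lambda^{-e}$ fraction of it, so the machine tells them the number $e$. We construct a tree of size $2^{O(w)}$ in which $\Theta(w)$ such numbers, each with $(\log w)^{\Omega(1)}$ possible values, are chosen independently and delivered to the leaves. Thus $\Omega(w\log\log w)$ bits pass through separators of size $O(w)$.

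Logarithms are to base $2$ unless another base is shown, and in running times we assume $w\ge4$.

## 2 Description of the Reduction

We first show that machines can simulate a Boolean formula with approximate cardinality constraints. We then construct hard formulas of this kind.

### 2.1 Formulas with counters

A *counted formula* is a CNF formula together with a family of *counters*. A counter $\kappa$ has a set $X_\kappa$ of variables and a positive integer capacity $cap(\kappa)$. The sets $X_\kappa$ are pairwise disjoint. Under a truth assignment, the *load* of $\kappa$ is the number of true variables in $X_\kappa$ divided by $cap(\kappa)$.

The graph of the formula has the variables and counters as vertices. Variables in a common clause are adjacent, and $\kappa$ is adjacent to the members of $X_\kappa$. A decomposition of the formula means a tree decomposition of this graph.

A counted formula is *simple* if every clause has at most three literals and every literal occurs at most twice. Here membership of $x$ in a set $X_\kappa$ counts as an occurrence of $\bar x$.

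**Lemma 2.1** *A counted formula with a decomposition of width $t\ge1$ can be transformed in polynomial time into a simple one with a decomposition of width $O(t)$. The satisfying assignments of the two formulas give the same set of load vectors.*

**Proof:** By duplicating bags we may assume that the decomposition has maximum degree $3$ and that every clause has its own node, whose bag contains its variables.

For each node $u$ and each variable $x$ in its bag, make a copy $x_u$. Whenever $x$ lies in the bags of adjacent nodes $u,v$, add two clauses expressing $x_u=x_v$. Rewrite each original clause with the copies at its node. Replace each $x\in X_\kappa$ by its copy at one node whose bag contains both $x$ and $\kappa$. Split each long clause into clauses of length three in the usual way, with at most $t$ new variables attached to its node.

Every variable now occurs at most eight times. If it occurs more than once, replace it by one copy per occurrence and join the copies by a cycle of implications. The result is simple.

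Each node has $O(t)$ variables attached to it, and each clause uses the variables of one node or of two adjacent nodes. As the new bag of $u$, take the counters of its old bag and the variables attached to $u$ and its neighbors. □

The next step uses the variable and clause gadgets of Ebenlendr, Krčál and Sgall [6].

**Lemma 2.2** *From a counted formula with a decomposition of width $t\ge1$ one can compute in polynomial time a scheduling instance $I$, and a tree decomposition of its machine graph of width $O(t)$, such that:*

*(1) if some satisfying assignment has all loads at most $1$, then $OPT(I)\le1$;*

*(2) if $OPT(I)<3/2$, then some satisfying assignment has all loads below $3/2$.*

*Each job $j$ has a size $p_j\in\{1,2\}$ and at most two eligible machines. On these machines $p_{ij}=p_j/s_i$, where $s_i$ is the speed of machine $i$.*

**Proof:** By Lemma 2.1 we may assume that the formula is simple. Take a machine of speed $2$ for each literal and each clause, and a machine of speed $cap(\kappa)$ for each counter $\kappa$. The jobs are as follows.

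- Each variable $x$ has a job of size $2$, which can run on $x$ or $\bar x$.
- Each occurrence of a literal in a clause has a job of size $1$, which can run on the literal or on the clause.
- Each clause with $c$ literals has $3-c$ jobs of size $1$, which can run only on that clause.
- Each $x\in X_\kappa$ has a job of size $1$, which can run on $\bar x$ or $\kappa$.

For (1), put each variable job on the false literal. Put every other job on its literal if that literal is true, and on its clause or counter otherwise. True literals and clauses receive at most two jobs of size $1$. Each counter machine receives exactly the load of its counter.

For (2), declare a literal false if it holds the variable job. Such a machine holds no other job. A clause machine holds at most two of its three jobs, so the clause contains a true literal. If $x\in X_\kappa$ is true, then the corresponding job must run on $\kappa$.

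To obtain the decomposition, replace each variable in each bag by its two literals, and attach one new leaf bag for each clause. □

### 2.2 Sharing a counter

We need a tree node that can choose, for many counters at once, how many of its children share each counter. Which children have access to which counters must be fixed in advance. Using separate children for each possible choice would make the tree too large. The following gadget controls $r^2$ sharing factors with a number of children that is exponential only in $r$.

Fix integers $\Lambda,D,r\ge2$ and let $g=\Lambda^D$. A *port* is a pair $(a,c)\in\mathbb{Z}_g^r\times\mathbb{Z}_g^r$. For each *position* $(i,j)\in\{1,\dots,r\}^2$, this port carries the *label*

$$(i,\;j,\;a_1,\dots,a_{j-1},a_{j+1},\dots,a_r,\;c_i).$$

There are $g^{2r}$ ports and $r^2g^r$ labels. For a matrix $e\in\{0,\dots,D-1\}^{r\times r}$ define

$$P_e=\Big\{(a,c)\ \Big|\ c_i=\sum_{j=1}^r\Lambda^{e_{ij}}a_j\ \text{ for } i=1,\dots,r\Big\}.$$

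**Lemma 2.3** *We have $|P_e|=g^r$. Each label of position $(i,j)$ is carried either by no port of $P_e$ or by exactly $\Lambda^{e_{ij}}$ of them.*

**Proof:** A port of $P_e$ is determined by its arbitrary first component $a$. A label of position $(i,j)$ fixes $c_i$ and all entries of $a$ except $a_j$. The ports of $P_e$ that carry it therefore correspond to the solutions $a_j$ of one equation $\Lambda^{e_{ij}}a_j=\text{const}$ in $\mathbb{Z}_g$. Multiplication by $\Lambda^{e_{ij}}$ has a kernel of size $\Lambda^{e_{ij}}$. □

### 2.3 The tree of testers

Let $w$ be a sufficiently large integer and let $\lambda=\lambda(w)=\lfloor\frac14\log\log w\rfloor$. A *test system of order $w$* consists of $K$ tests on an unknown string of $\lambda w$ bits, where $1\le K\le\log w$. Each test names at most $3w$ bits and has a table of the combinations that it accepts. The system is *solvable* if one string passes all tests.

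We encode such a system in a counted formula $F$ of width $O(w)$. Put

$$D=2^\lambda,\quad \Lambda=\lceil\log^3w\rceil,\quad g=\Lambda^D,\quad r=2\lceil\sqrt{\log w}\,\rceil,\quad B=\lceil 2w/r^2\rceil,\quad s=Br^2/2 .$$

Then $w\le s\le2w$ and $\log g=O(\log^{1/4}w\cdot\log\log w)=o(r)$. Hence, for large $w$,

$$g^{2r}\le w,\qquad r^2g^r\le w,\qquad g^{2rB}\le2^{w}. \tag{1}$$

A *word* is a vector $z\in\{0,\dots,D-1\}^s$. Its first $w$ symbols, written in binary, form a string to which the tests apply. The *doubled word* $\hat z$ has $2s$ *slots*, with

$$\hat z_{2v-1}=z_v,\qquad \hat z_{2v}=D-1-z_v .$$

Thus, if $z_v\ne x_v$, then $\hat z_t\le\hat x_t-1$ for one of the two slots $t$ of symbol $v$. We cut the slots into $B$ consecutive *blocks* of length $r^2$ and identify the slots of each block with the positions $(i,j)$. Since $r$ is even, both slots of a symbol lie in the same block.

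We also need a Reed–Solomon checksum. Choose a prime $q$ with $s<q\le2s$, let $R=\lceil2s/\log w\rceil$, and define

$$H(z)=\sum_{v=1}^s z_v\,(1,v,\dots,v^{R-1})\in\mathbb{F}_q^R .$$

A checksum has $O(w)$ bits. Any $R$ of the vectors $(1,v,\dots,v^{R-1})$ are linearly independent, and $D\le q$. Therefore two words that have the same checksum and differ in at most $R$ symbols are equal.

The formula $F$ is built on the complete tree of height $B$ in which every internal node has one child per port. Every node has a variable that says whether it is *active*, and the root is required to be active.

*Internal nodes.* A node $u$ at depth $b-1$ is responsible for block $b$. It has variables for the $r^2/2$ symbols of this block. Doubling these symbols gives a matrix $e(u)$. We require that a child of $u$ is active if and only if $u$ is active and the child's port lies in $P_{e(u)}$. By Lemma 2.3, whatever symbols are chosen, an active node at depth $b$ has exactly

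$$A_b=g^{r(B-b)}$$

active leaves in its subtree.

The node $u$ owns one counter of capacity $KgA_b$ for each label. A child of $u$, and everything below that child, *inherits* the $r^2$ counters whose labels its port carries. So a leaf $\mu$ inherits exactly one counter $\kappa(\mu,t)$ for each slot $t$. The symbols chosen at the ancestors of $\mu$ form a word $x(\mu)$.

*Leaves.* A leaf $\mu$ has variables for a checksum $h(\mu)$, and it has one *tester* for each test $k$. The tester has variables for a word $z=z(\mu,k)$ and for partial checksums $H_0,\dots,H_s$. For each slot $t$ it also has $g$ *output* variables, which belong to the counter $\kappa(\mu,t)$. We require:

(i) $z$ passes test $k$.

(ii) $H_0=0$, $H_v=H_{v-1}+z_v(1,v,\dots,v^{R-1})$ for $v=1,\dots,s$, and $H_s=h(\mu)$.

(iii) For each slot $t$, exactly the first $\Lambda^{D-\hat z_t}$ outputs of that slot are true if $\mu$ is active, and none is true otherwise.

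Each single requirement involves $O(w)$ Boolean variables, and we write it with one clause per forbidden combination. This completes $F$.

**Lemma 2.4** *The formula $F$ and a decomposition of width $O(w)$ can be computed in time $2^{O(w)}$.*

**Proof:** By (1) the tree has $2^{O(w)}$ nodes, and each contributes $2^{O(w)}$ clauses.

The bag of an internal node contains its variables, the activity variables of its children, its own counters and its inherited counters. The bag of a leaf $\mu$ contains its activity variable, $h(\mu)$ and its inherited counters. At most $2s$ counters are inherited, so by (1) these bags have size $O(w)$.

For each tester of $\mu$, attach a path of $s$ bags to the bag of $\mu$. The $v$-th of them contains the bag of $\mu$, the at most $3w$ bits of $z$ named by the test, the variables of $z_v$, $H_{v-1}$ and $H_v$, and the $2g$ outputs of slots $2v-1$ and $2v$. It also has size $O(w)$.

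Every requirement lies within one bag, and every output shares a bag with its counter. The bags containing a given variable are connected. A counter occurs in the bag of its owner and in entire subtrees attached to that bag, so its bags are connected as well. □

**Lemma 2.5** *If the test system is solvable, then $F$ has a satisfying assignment with all loads at most $1$.*

**Proof:** Let $z$ be a word that passes all tests. Give every internal node the symbols of $z$ in its block, give every tester the word $z$, and set $h(\mu)=H(z)$ at every leaf. The requirements determine the other variables.

Consider a counter for slot $t$ of block $b$. By Lemma 2.3 it is inherited by $0$ or by $\Lambda^{\hat z_t}A_b$ active leaves. Each of them contributes $K\Lambda^{D-\hat z_t}$ true variables. The total is $0$ or $KgA_b$. □

**Lemma 2.6** *If $F$ has a satisfying assignment with all loads at most $\log w$, then the test system is solvable.*

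**Proof:** For an active leaf $\mu$ and a slot $t$ put

$$Y_t(\mu)=\sum_{k=1}^K\Lambda^{\hat x_t(\mu)-\hat z_t(\mu,k)} .$$

Fix a slot $t$ in block $b$, and partition the active leaves according to the counter $\kappa(\mu,t)$. Let $C$ be a nonempty class and $\kappa$ its counter. All leaves of $C$ lie below the owner of $\kappa$, so $\hat x_t(\mu)$ has a common value $f$ on $C$. Lemma 2.3 gives $|C|=\Lambda^fA_b$. The load of $\kappa$ is therefore

$$\frac1{KgA_b}\sum_{\mu\in C}\sum_{k=1}^K\Lambda^{D-\hat z_t(\mu,k)}=\frac1K\cdot\frac1{|C|}\sum_{\mu\in C}Y_t(\mu).$$

So the average of $Y_t$ is at most $K\log w$ on each class, and hence also over all active leaves. Summing over the slots, we find an active leaf $\mu$ with

$$\sum_{t=1}^{2s}Y_t(\mu)\le2sK\log w .$$

Each pair $(k,v)$ with $z_v(\mu,k)\neq x_v(\mu)$ contributes at least $\Lambda$ to this sum, through one of the two slots of $v$. The number of such pairs is thus at most $2sK\log w/\Lambda\le2s/\log w\le R$.

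In particular, any two testers of $\mu$ hold words that differ in at most $R$ symbols. By (ii) these words have the same checksum, so they are equal. By (i) their common value passes every test. □

It remains to express standard hard problems as test systems.

**Theorem 2.1** *Let $\alpha<3/2$, and consider makespan minimization on unrelated machines with a given tree decomposition of the machine graph of width $w$.*

*(1) Under ETH, no $\alpha$-approximation algorithm runs in time $2^{o(w\log\log w)}|I|^{O(1)}$.*

*(2) Unless $FPT=W[1]$, no $\alpha$-approximation algorithm runs in time $2^{O(w)}|I|^{O(1)}$.*

*Both statements hold for the restricted instances of Lemma 2.2.*

**Proof:** By Lemmas 2.2 and 2.4–2.6, a test system of order $w$ can be turned in time $2^{O(w)}$ into a scheduling instance of width $O(w)$. Its optimum is at most $1$ if the system is solvable, and at least $3/2$ otherwise. An $\alpha$-approximation distinguishes these cases.

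(1) By the sparsification lemma [10] and padding, ETH excludes time $2^{o(N)}$ for 3-SAT with $N$ variables and at most $N$ clauses. Given such a formula, take the least $w$ with $\lambda(w)w\ge N$. Then $w\log\log w=O(N)$. Divide the clauses into at most $\lambda$ groups of at most $w$ clauses, and make each group a test. The supposed algorithm would decide this system in time $2^{o(w\log\log w)}2^{O(w)}=2^{o(N)}$.

(2) Consider the problem of finding a clique of size $k\ge2$ in a graph with $N$ vertices, and let $w=\lceil\log N\rceil$. If $\lambda(w)<k$, or if $w$ is too small for the construction, then $N$ is bounded by a computable function of $k$ and we use brute force. Otherwise let the unknown string list $k$ vertices, and use $\binom k2\le\lambda^2\le\log w$ adjacency tests on $2w$ bits each. The supposed algorithm would decide this system in time $2^{O(w)}=N^{O(1)}$, with an exponent independent of $k$. □

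Lemma 2.6 tolerates much larger overloads than $3/2$, and this can be used for other problems. In *capacitated vertex cover* one chooses a smallest set of vertices and assigns each edge to a chosen endpoint, subject to a capacity at each vertex. Lampis [13] finds a cover of at most optimal size that exceeds the capacities by a factor of at most $1+\epsilon$.

**Corollary 2.1** *Fix any $\rho\ge1$. Both lower bounds of Theorem 2.1 hold, under the respective hypotheses, for finding a capacitated vertex cover of at most optimal size that exceeds the capacities by a factor of at most $\rho$ in a graph of treewidth $w$.*

**Proof:** Make $F$ simple. Take an edge $x\bar x$ for each variable. For each clause take a clique with one vertex per literal, and join that vertex to its literal. For each counter $\kappa$ take an edge $\kappa\kappa'$, and join $\kappa$ to $\bar x$ for all $x\in X_\kappa$. The capacity of $\kappa$ is $cap(\kappa)+1$, and every other vertex has its degree as capacity. The treewidth is $O(w)$, as in Lemma 2.2.

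The variable edges, the clause cliques and the edges $\kappa\kappa'$ partition the vertices into cliques. Call a cover *small* if it omits one vertex from each clique. No cover can omit more.

A satisfying assignment with loads at most $1$ gives a feasible small cover, which contains the true literals and all counters. Conversely, the literals in a small cover form a satisfying assignment. If $x\in X_\kappa$ is true, then the edge $\kappa\bar x$ must be assigned to $\kappa$. So if capacities are exceeded by a factor of at most $\rho$, all loads are at most $2\rho\le\log w$. Now use Lemmas 2.5 and 2.6 and argue as in Theorem 2.1. □

## 3 Description of the Algorithms

We assume that $1/\epsilon\ge10$ is an integer. It suffices to reach ratio $1+O(\epsilon)$.

Starting from a $2$-approximation [14], we try $O(1/\epsilon)$ guesses $T$ for the optimum and output the best schedule found. For each guess we replace times above $T$ by $\infty$, raise times below $\epsilon T/n$ to that value, and divide all times by $(1+\epsilon)T$. We may thus assume that $OPT(I)\le1$ and that all finite times lie in $[\epsilon/(2n),1]$. The task is to find a schedule of makespan $1+O(\epsilon)$.

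### 3.1 Queries

Let $X$ be a set of jobs. A machine that is eligible for a job of $X$ belongs to the *boundary* $\partial X$ if it is also eligible for a job outside $X$. Otherwise it is an *inner* machine of $X$.

By Bodlaender [3], a tree decomposition of width $w$ can be converted in polynomial time into a binary one of width $3w+2$ and logarithmic depth. The eligible machines of a job form a clique, so we can assign each job to a bag that contains them. Below each bag we hang its jobs as a balanced binary tree. We then delete subtrees without jobs, suppress nodes with one child and split nodes with three children.

The result is a full binary tree whose leaves are the jobs. Write $J_u$ for the jobs below node $u$ and $h_u$ for the height of $u$. There are integers $k=O(w)$ and $h=O(\log|I|)$, with $k\ge 4$ and $h\ge\max\{2,\log n\}$, such that $|\partial J_u|\le k$ and $h_u\le h$ for all $u$. For a machine $i$, let $top(i)$ be the depth of the lowest common ancestor of the jobs for which it is eligible. We use the parameters

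$$L=\Big\lceil\log\frac{kh}\epsilon\Big\rceil,\quad \zeta=\frac{\epsilon^2}{8k},\quad \eta=\frac{\epsilon^2\zeta^2}{32k},\quad M=2^L+\frac{hk}\eta+1,\quad \delta=\frac\epsilon h,\quad E=(1+\delta)^h .$$

Note that $M=2^{O(L)}$ and $1+\epsilon\le E\le e^\epsilon$.

The algorithm bounds a machine individually only for a while after it has entered the boundary. Further down the tree, a whole group of machines is controlled by one weighted sum. A *query* at an internal node $u$ has three parts.

(1) A sequence $0=d_0<\dots<d_t=depth(u)$ whose consecutive differences are at least $L$. It divides $\partial J_u$ into groups $G_a=\{i\in\partial J_u\mid d_{a-1}\le top(i)<d_a\}$. The group $G_t$ and its machines are *young*, and the others are *old*. At the root, $t=0$ and we put $G_0=\emptyset$.

(2) For each $i\in\partial J_u$, a weight $y_i$ that is an integer power of $1+\epsilon$. It lies in $[1/4,M/\epsilon]$ if $i$ is young and in $[\zeta/4,M/\epsilon]$ if $i$ is old. We write $W_a(\sigma)=\sum_{i\in G_a}y_i\ell_i(\sigma)$. A nonzero value of $W_a$ lies in $[\zeta\epsilon/(8n),\,nM/\epsilon]$.

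(3) For each old group, a bound $b_a$ that is either $0$ or an integer power of $1+\delta$ in $[\zeta\epsilon/(8n),\,2nM/\epsilon]$.

A schedule of $J_u$ *meets* or *answers* the query if it obeys the upper bounds in the corresponding column.

| quantity | meets | answers |
|---|---|---|
| $\ell_i$ for each inner machine $i$ of $J_u$ | $1$ | $E^{10}$ |
| $y_i\ell_i$ for each young machine $i$ | $1$ | $E^6$ |
| $W_a$ for each old group $G_a$ | $b_a$ | $(1+\delta)^{2h_u}b_a$ |

There are at most $2^h$ choices in (1) and $O(L/\epsilon)^k$ choices in (2). In (3) there are $2^{O(L)}$ choices for each of at most $h/L$ groups, so $2^{O(h)}$ choices in all. The number of queries is therefore $(L/\epsilon)^{O(k)}|I|^{O(1)}$.

Working upwards, we compute a list $\mathcal L_u$ of schedules of $J_u$ for each node $u$. The list of a leaf contains all assignments of its job. The list of an internal node contains at most one schedule per query, and it will be *complete*: every query that is met by some schedule is answered by a member of the list. An optimal schedule meets the only query at the root, so the list of the root will contain a schedule of makespan at most $E^{10}$.

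### 3.2 Prices

As in price-directive decomposition [8, 12], we replace several constraints by one priced constraint. The proof of the next lemma is Blackwell's approachability argument [2]. We keep all prices at least $\zeta$, which also limits the length of each step.

**Lemma 3.1** *Let $1\le\alpha\le2$ and $k'\le k$. Let $v_1^*,\dots,v_s^*\in\mathbb{R}_{\ge0}^{k'}$ satisfy $\sum_jv_j^*\le\mathbf 1$ and $\|v_j^*\|_1\le\eta$. Suppose that for every $j$ and every $\pi\in[\zeta,1]^{k'}$, the set $V_j\subseteq\mathbb{R}_{\ge0}^{k'}$ contains a vector $v$ with $\pi\cdot v\le\alpha\,\pi\cdot v_j^*$. Then there are $v_j\in V_j$ with $\sum_jv_j\le\alpha\sum_jv_j^*+\epsilon\mathbf 1$.*

**Proof:** We choose the vectors in order. Let $x$ be the sum of the differences $v_j-\alpha v_j^*$ chosen so far. We show by induction that $x\le\epsilon\mathbf 1$.

Write $x_i^+=\max\{x_i,0\}$, and choose the next vector $v_j$ for the prices $\pi_i=x_i^++\zeta\in[\zeta,1]$. Let $\Delta=v_j-\alpha v_j^*$. Then $\pi\cdot\Delta\le0$. Moreover $\|v_j\|_1\le2\|v_j^*\|_1/\zeta$, so $\|\Delta\|_2\le4\|v_j^*\|_1/\zeta$.

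Consider $\Phi=\sum_i\big((x_i^+)^2+2\zeta x_i\big)$. Since $((x_i+\Delta_i)^+)^2\le(x_i^++\Delta_i)^2$, this step increases $\Phi$ by at most

$$2\pi\cdot\Delta+\|\Delta\|_2^2\le16\eta\|v_j^*\|_1/\zeta^2 .$$

After the step we therefore have $\Phi\le16\eta k/\zeta^2=\epsilon^2/2$. As $x_i\ge-2$, it follows that $\sum_i(x_i^+)^2\le\epsilon^2/2+4\zeta k=\epsilon^2$. □

A *mosaic* for $u$ is a union of at most $M$ schedules $\sigma_z\in\mathcal L_z$, where the nodes $z$ are proper descendants of $u$ and the sets $J_z$ partition $J_u$. We call these sets its *tiles*.

**Lemma 3.2** *Suppose that the lists below $u$ are complete and that a schedule $\sigma^*$ meets a query at $u$. Then there is a mosaic for $u$ with the following properties.*

*(a) Inner machines of tiles have load at most $E^{10}$, and all other inner machines of $J_u$ have load at most $E^8$.*

*(b) $y_i\ell_i\le E^4$ for each young machine.*

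*(c) $W_a\le(1+\delta)^{2h_u-1}b_a$ for each old group.*

**Proof:** Let $\sigma_z^*$ be the restriction of $\sigma^*$ to $J_z$. For a partial schedule $\sigma$ put $v(\sigma)=(y_i\ell_i(\sigma))_{i\in G_t}$.

Descend from $u$, and stop at a node $z$ if it is a leaf, or if both $depth(z)\ge depth(u)+L$ and $\|v(\sigma_z^*)\|_1\le\eta$ hold. At each depth, at most $k/\eta$ nodes violate the last inequality. So we pass through at most $2^L+hk/\eta$ nodes and stop at no more than $M$. The stopping nodes define the tiles.

If a stopping node $z$ is a leaf, take $\sigma_z=\sigma_z^*$. Otherwise define a query $Q_z(\pi)$ for each $\pi\in[\zeta,1]^{G_t}$ as follows.

- Extend the sequence $d_0,\dots,d_t$ by $depth(z)$. The old groups at $z$ are then $G_a\cap\partial J_z$ for $1\le a\le t$. The young machines at $z$ are the inner machines of $J_u$ that lie in $\partial J_z$.
- Machines that were old at $u$ keep their weights. A machine $i\in G_t$ gets the weight $y_i\pi_i$, rounded up to a power of $1+\epsilon$. A machine that is young at $z$ gets the weight $1/(\ell_i(\sigma_z^*)+\epsilon/M)$, rounded down to such a power.
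- The bound of each old group is its weighted load under $\sigma_z^*$, rounded up to a power of $1+\delta$ unless it is $0$.

All these values are in the allowed ranges, and $\sigma_z^*$ meets $Q_z(\pi)$. So some $\sigma\in\mathcal L_z$ answers it. The bound for the group $G_t\cap\partial J_z$ gives

$$\pi\cdot v(\sigma)\le(1+\delta)^{2h_z+1}(1+\epsilon)\,\pi\cdot v(\sigma_z^*)\le E^3\,\pi\cdot v(\sigma_z^*).$$

Apply Lemma 3.1 with $\alpha=E^3$ to the stopping nodes that are not leaves. Here $V_z$ consists of the vectors $v(\sigma)$ of all $\sigma\in\mathcal L_z$ that answer some $Q_z(\pi)$. This selects the remaining schedules $\sigma_z$. Together with the leaves we get $y_i\ell_i\le E^3+\epsilon\le E^4$ on $G_t$, which is (b).

For $a<t$ we have $W_a(\sigma_z)\le(1+\delta)^{2h_z+1}W_a(\sigma_z^*)$. Summing over the tiles gives (c).

The first part of (a) holds by the choice of $\sigma_z$. Any other inner machine $i$ of $J_u$ is young at each non-leaf tile that can use it. Its load is therefore at most

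$$\sum_zE^6(1+\epsilon)\big(\ell_i(\sigma_z^*)+\epsilon/M\big)\le E^8 .$$

This proves (a). □

### 3.3 Dynamic programming

A *piece* is a subset of $J_u$ of the form $J_a$ or $J_a\setminus J_b$, where $a$ is $u$ or a descendant of $u$, and $b$ is a proper descendant of $a$. There are $O(n^2)$ pieces, and each has at most $2k$ boundary machines. We assemble a mosaic by balanced merging, in the manner of Brent [4].

**Lemma 3.3** *The tiles of a mosaic can be merged into $J_u$ in $R=4\lceil\log M\rceil$ rounds of pairwise disjoint unions, so that every intermediate set is a piece.*

**Proof:** Regard the tiles as leaves. It suffices to write a piece with $s\ge2$ tiles as the result of at most four merges of pieces with at most $s/2$ tiles each.

A piece $J_a\setminus J_b$ consists of the subtrees hanging off the path from $a$ to $b$. Choose such a subtree $J_c$ with at most $s/2$ tiles above it and at most $s/2$ below it. Two merges combine $J_c$ with the upper part and then with the lower part. For a piece $J_a$ simply put $c=a$.

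If $J_c$ has more than $s/2$ tiles, let $x$ be the deepest node in its subtree with more than $s/2$ tiles. Two merges build $J_c$ from the sets of the two children of $x$ and from $J_c\setminus J_x$. Empty parts are skipped. □

**Lemma 3.4** *Suppose that the lists below $u$ are complete and that a query at $u$ is met by some schedule. Then an answer can be found in time $(L/\epsilon)^{O(k)}|I|^{O(1)}$.*

**Proof:** Put $\beta=\epsilon/(2R)$ and $\tau=\epsilon^2/(M2^R)$. We keep a table of schedules for each piece. Initially the table of $J_z$ is $\mathcal L_z$ for each proper descendant $z$ of $u$, and the other tables are empty.

In each of $R$ rounds, the candidates for a piece $X$ are its previous entries and all unions of entries of two pieces that partition $X$. We discard a candidate if an inner machine of $X$ has load above $E^{10}$, or if a machine of $\partial X$ that is not old has load above $8$. The *signature* of a remaining candidate consists of

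- $\lfloor\log_{1+\beta}(\ell_i+\tau)\rfloor$ for each $i\in\partial X$ that is not old, and
- $\lfloor\log_{1+\beta/h}W_a\rfloor$ for each old group, with a special symbol if $W_a=0$.

We keep one candidate per signature. Entries of the first kind take $O(L^2/\epsilon)$ values, and entries of the second kind take $2^{O(L)}$ values. There are at most $2k$ entries of the first kind and $h/L$ of the second, which gives the running time.

Let $\sigma$ be the mosaic of Lemma 3.2, merged as in Lemma 3.3. We claim that after round $j$, each set $X$ present at that stage has a table entry $\tilde\sigma$ with

$$\ell_i(\tilde\sigma)+\tau\le(1+\beta)^j\big(\ell_i(\sigma|_X)+2^j\tau\big),\qquad W_a(\tilde\sigma)\le(1+\beta/h)^j\,W_a(\sigma|_X)$$

for all non-old $i\in\partial X$ and all old groups. This is clear for $j=0$.

Suppose that round $j+1$ forms $X=X_1\cup X_2$, and take the union of the two entries. By adding the inequalities we see that it satisfies the same bounds with $2^{j+1}\tau$ in place of $2^j\tau$, for every non-old machine of $\partial X_1\cup\partial X_2$.

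Such a machine is either young, or is an inner machine of $J_u$ that is not inner to a tile. We have $(1+\beta)^R\le E$ and $2^R\tau=\epsilon^2/M$. In the first case this gives $y_i\ell_i\le E(E^4+\epsilon)\le E^6$, and so $\ell_i\le4E^6\le8$. In the second case it gives $\ell_i\le E(E^8+\epsilon)\le E^{10}$. Inner machines of $X_1$ or $X_2$ keep their loads.

Hence the union is not discarded. Passing to the entry with the same signature costs one more factor $1+\beta$ or $1+\beta/h$, respectively. A set that is not merged in this round is handled in the same way. This proves the claim.

For $X=J_u$ the claim gives $y_i\ell_i\le E^6$ on the young machines. Since $(1+\beta/h)^R\le1+\delta$, it also gives $W_a\le(1+\delta)^{2h_u}b_a$. So the final table of $J_u$ contains an answer, which we find by inspection. □

Running this procedure for all queries makes all lists complete. To simplify the running time, note that $L/\epsilon=O(\log(kh)/\epsilon^2)$. If $h\le k^2$, then $\log(kh)=O(\log w)$. Otherwise $(\log(kh))^{O(k)}=2^{O(h)}=|I|^{O(1)}$. We obtain the counterpart of Theorem 2.1.

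**Theorem 3.1** *Given a tree decomposition of the machine graph of width $w$ and $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximate schedule can be computed deterministically in time*

$$(\log w/\epsilon)^{O(w)}\,|I|^{O(1)}.$$

### 3.4 Path decompositions

Given a path decomposition of width $w$, assign each job to a bag that contains its eligible machines, and number the jobs in the order of their bags. A machine is *live* from the first to the last job for which it is eligible. The set $S_j$ of machines that are live at job $j$ has size at most $k=w+1$.

Like Lampis [13], we round loads randomly and without bias. The precision of each machine is refined on demand, and we describe this by a game between a *Scheduler* and a *Checker*. Put

$$\theta=\epsilon/4,\qquad \gamma=\epsilon^2/72,\qquad A=2k+\lceil\log n\rceil+2 .$$

Each machine has an estimate $c_i$ and two levels $a_i^S,a_i^C$, one for each player. All start at $0$. Step $j$ of the game is as follows.

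(1) The Scheduler chooses an eligible machine $i$ for job $j$.

(2) The number $c_i+p_{ij}$ is rounded randomly, without bias, to a neighboring multiple of $\gamma_i=\gamma\,4^{-a_i^S-a_i^C}$. The result is the new $c_i$. If it exceeds $1+\epsilon$, the Scheduler loses.

(3) First the Scheduler and then the Checker may raise his own level of $i$ by one, provided that his levels on $S_j$ afterwards sum to at most $A$.

The Scheduler wins if all $n$ steps are completed.

Only live machines matter for the rest of the game. So the number of positions at the start of a step is at most $\binom{A+k}{k}^2(2/\gamma)^k16^A=(1/\epsilon)^{O(k)}n^{O(1)}$. Backward induction gives, for every position, the largest winning probability $V$ that the Scheduler can guarantee. These are rational numbers of polynomial length.

Fix one of the players and write $a_i$ for his levels. Let $\xi_i$ be the sum of the rounding errors on machine $i$ since he last raised $a_i$, or since the start if he never did. We call him *careful* if he raises $a_i$ exactly when $|\xi_i|\ge\theta2^{-a_i}$. Define

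$$\phi_i=2^{a_i}\Big(3-\frac23c_i+\frac{3\cdot4^{a_i}\xi_i^2}{\theta^2}\Big),\qquad \Psi=2^{-A}\sum_{j=1}^n\prod_{i\in S_j}\phi_i .$$

Since $0\le c_i\le3$ at all times, we have $\phi_i\ge2^{a_i}$. Initially $\Psi\le2^{-A}n3^k\le1/4$.

**Lemma 3.5** *For a careful player, a rounding does not increase $\Psi$ in expectation, and no other move increases it. As long as $\Psi$ has stayed at most $1$, all his raises are permitted and $|c_i-\ell_i|\le\epsilon$ for every machine.*

**Proof:** Before a rounding, $c_i$ is a multiple of $\gamma_i$. The rounding error therefore has mean $0$ and variance at most $\gamma_ip_{ij}\le\gamma4^{-a_i}p_{ij}$, while $c_i$ grows by $p_{ij}$ in expectation. The expected change of $\phi_i$ is at most $2^{a_i}p_{ij}(3\gamma/\theta^2-2/3)=0$. No other factor of $\Psi$ changes.

For a raise, put $f=3-\frac23c_i\le3$. Then $\phi_i$ changes from at least $2^{a_i}(f+3)$ to $2^{a_i+1}f$, which is no increase. If $\Psi\le1$ before the raise, then $\Psi\le1$ after it. Since $\phi_i\ge2^{a_i}$, this forces $\sum_{i\in S_j}a_i\le A$.

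Finally, the error collected at level $a$ has absolute value at most $\theta2^{-a}+\gamma4^{-a}$. The sum over all levels is at most $\epsilon$. □

Suppose that the Scheduler follows an optimal schedule and is careful. By the maximal inequality for nonnegative supermartingales, his $\Psi$ stays at most $1$ with probability at least $3/4$, whatever the Checker does. In that event he wins by Lemma 3.5. Hence $V\ge3/4$ at the start.

The algorithm lets an optimal Scheduler play against a careful Checker, and $\Psi$ now denotes the Checker's potential. The players' moves do not decrease $V-\Psi$. A rounding does not decrease it in expectation, so the algorithm picks an outcome that does not decrease it.

Thus $V-\Psi\ge1/2$ throughout, which implies $V>0$ and $\Psi\le1/2$. The play therefore ends in a win, and Lemma 3.5 gives $\ell_i\le c_i+\epsilon\le1+2\epsilon$ for all machines. We have shown the following.

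**Theorem 3.2** *Given a path decomposition of the machine graph of width $w$ and $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximate schedule can be computed deterministically in time $(1/\epsilon)^{O(w)}|I|^{O(1)}$.*

A single bag containing all machines is a path decomposition. So the parameter dependence $(1/\epsilon)^{O(m)}$ also holds in the range $\epsilon\in[1/m,1/2]$ mentioned in [12].

## 4 Conclusion

Under ETH, the best parameter dependence for any fixed ratio strictly between $1$ and $3/2$ is $2^{\Theta(w\log\log w)}$ in the treewidth of the machine graph, while $2^{O(w)}$ is possible on a path decomposition. In a tree, a machine can be shared by many subproblems that are solved separately, and the order of magnitude of a share carries information that approximation does not remove.

Three questions remain. Our lower bound does not cover ratios in $[3/2,2)$. The obstacle is the Boolean gadget of Lemma 2.2, since the counters tolerate overloads of $\log w$. The reduction also needs widely different speeds, so it does not apply to graph balancing with equal speeds. Finally, our hard instances have size exponential in $w$. It would be interesting to know whether a dependence $2^{O(w)}$ becomes possible when a quasi-polynomial factor in $|I|$ is allowed.
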